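# Convergence Rates of Mean-Based Tree Splitting for Heavy-Tailed Outcomes with High-Dimensional Effect Modifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based splitting has been recommended over the mean-based CART rule for estimating heterogeneous effects from heavy-tailed outcomes. We determine what the mean-based rule loses. We consider a randomized treatment with known nuisance parameters, $p$ independent uniform modifiers, an effect that is Lipschitz and strongly monotone in $d$ of them, and Student-type errors with tail index $\alpha<2$. First, if $\alpha\ge2/3$ and $p\ge n/\ell$, where $\ell$ is the minimum leaf size, CART removes its own outliers through end cuts. We bound its approximation error for every $\ell$, and match the bound up to logarithms when $\ell\ge\log^4(np)$. Second, for polynomial $p\ge n$, the best squared risk of such a tree with honest leaf medians has exponent $\min\{\alpha/(4-\alpha),\,2\alpha/(4+\alpha d)\}$, against $2/(d+2)$ for quantile splitting. Mean-based splitting is therefore consistent even under Cauchy errors. Finally, the balance condition commonly imposed in forest theory destroys this robustness. If $p$ exceeds a fixed power of $n$ and $\ell\ge\log^4(np)$, balanced mean-based trees are inconsistent for every $\alpha\le1$.

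**Keywords:** CART; End-Cut Preference; Heavy Tails; Heterogeneous Treatment Effect; Quantile Regression Forest.

## 1 Introduction

Trees and forests are widely used to describe how a treatment effect changes with patient characteristics. Their main advantage over kernel methods is that the splitting rule can find a few effect modifiers among many candidates. In this paper, we ask whether this ability survives when the outcome has no variance, or no mean.

Our study is motivated by Qiu et al. (2025), who proposed orthogonal quantile random forests for heavy-tailed longitudinal measurements of circulating tumor DNA. The forest of Meinshausen (2006) splits on means and computes quantiles only in the leaves. Qiu et al. split on a quantile score instead, and support this choice by simulation. Their error bound has a bias term of the form $s^{-c/p}$, where $s$ is the subsample size and $p$ is the number of modifiers. Such a bound does not show what the splitting criterion contributes, and they list the restriction to few modifiers as a limitation. Bounds of this form are usually obtained by requiring every split to be balanced, so that each child receives a fixed fraction of the data, and by forcing occasional splits on every variable (Wager and Athey, 2018; Athey et al., 2019; Oprescu et al., 2019).

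A separate literature studies the CART criterion itself. Consistency and rates are available under Gaussian, sub-Gaussian or bounded errors (Scornet et al., 2015; Klusowski and Tian, 2024; Mazumder and Wang, 2023), or under high-order moments (Chi et al., 2022). Xu, Ghosh and Tan (2026) treat globally optimal trees with heavy-tailed errors of finite variance. Recent robust proposals replace the criterion by a Huber score (Qiu et al., 2026) or by ranks (Shi et al., 2026). To our knowledge, no earlier result says whether the original criterion is consistent in high dimension when the variance is infinite.

The answer turns on the tendency of CART to split near the edge of a node (Breiman et al., 1984). This end-cut preference harms pointwise accuracy (Cattaneo et al., 2025; Xu, Cai and Tan, 2026), although Ishwaran (2015) argued that it helps a tree recover from a bad split. We show that it also makes the tree robust. With many candidate modifiers, every outlier lies near the edge in some coordinate, and one thin split removes it.

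Our main contributions are as follows. All of them concern the sparse monotone model of Section 2, with Student-type errors of tail index $\alpha$.

1. For $2/3\le\alpha<2$ and $p\ge n/\ell$, we find the approximation error of CART up to logarithmic factors. The tree behaves as if the noise had been trimmed at its $1/\ell$ tail quantile, and it pays a further price for the volume removed.
2. For $p$ above a fixed power of $n$, balanced CART is inconsistent when $\alpha\le1$. When $1<\alpha<2$, it is polynomially slower than tuned unbalanced CART.
3. For polynomial $p\ge n$ and $2/3\le\alpha<2$, we obtain the exact polynomial gain from quantile splitting.

The lower bounds assume leaves of at least polylogarithmic size.

The trees in the first result can have polynomial depth, so a union bound over boxes of bounded depth, as in Wager and Walther (2015), is not available. We prove a concentration inequality that holds at all nodes regardless of depth. It compares the tree with an auxiliary one, in the spirit of leave-one-out arguments and of the coupling of Tan et al. (2024).

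Section 2 describes the model and the trees, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials below.

## 2 Methods

### 2.1 Model

Qiu et al. (2025) model the $m_i$ visits of subject $i$ by
$$Y_{ij}=\theta(X_i)T_{ij}+\beta(X_i)^\top W_{ij}+\varepsilon_{ij},$$
with dependent errors within a subject. To isolate the splitting rule, we take $\beta$ as known and $T_{ij}\in\{-1,1\}$, and we let the visit counts, treatments and errors be independent of $X_i$. The subject-level least-squares score at a trial value $\vartheta$ is then $Z_i-\vartheta$, where
$$Z_i=\frac1{m_i}\sum_{j=1}^{m_i}T_{ij}\{Y_{ij}-\beta(X_i)^\top W_{ij}\}=\theta(X_i)+\xi_i .$$
We use only the i.i.d. pairs $(X_i,Z_i)$, $i=1,\dots,n$. The results therefore also apply to ordinary regression.

**Assumption 1.** $X_i$ is uniform on $(0,1]^p$, with $p\ge 2d$ and $d$ fixed. The function $\theta$ depends on $d$ unknown coordinates, which we label $1,\dots,d$ and call *relevant*. It is continuously differentiable, $|\theta|\le1$, and $0<b_0\le|\partial_j\theta|\le b_1$ for $j\le d$.

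**Assumption 2.** $\xi_i$ is independent of $X_i$ and has median zero. For some $\alpha\in(0,2)$, it has a continuously differentiable density $f$ with
$$f(y)\asymp(1+|y|)^{-1-\alpha},\qquad |f'(y)|\le Cf(y)/(1+|y|).$$

Assumption 2 holds for finite scale mixtures of Student's $t_\alpha$. It thus covers a bounded number of visits with nondegenerate multivariate $t_\alpha$ errors, including the Cauchy case $\alpha=1$.

### 2.2 Tree Construction

*Splitting criterion.* A node is a box $A$ containing $N$ subjects. A candidate split $(j,t)$ divides it along $x_j=t$ into pieces $A'$ and $A''$, with $N'$ and $N''$ subjects. The split is admissible if $\min(N',N'')\ge\max(\ell,\omega N)$, where $1\le\ell\le n/2$ is an integer and $\omega\in[0,1/3]$ is fixed. Given splitting responses $R_i$, the tree chooses an admissible split maximizing
$$\Delta=(N'N''/N)^{1/2}\,|\bar R_{A'}-\bar R_{A''}|=\frac{|\sum_{i\in A'}(R_i-\bar R_A)|}{(N'N''/N)^{1/2}} .$$
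It continues until no admissible split remains. We compare three trees.

- The **unbalanced mean tree** has $R_i=Z_i$ and $\omega=0$. This is CART with minimum leaf size $\ell$.
- The **balanced mean tree** has $R_i=Z_i$ and $\omega>0$.
- The **quantile tree** has $R_i=1\{Z_i\le\hat\vartheta_A\}$, where $\hat\vartheta_A$ is the sample median in $A$, and any $\omega$. When $m_i=1$, this is the centered median score of Qiu et al. (2025).

A threshold may be placed anywhere between two consecutive observations. To fix its position, we list the pairs $(j,t)$ with dyadic rational $t$ by increasing denominator and take the first maximizer. This excludes no division of the sample.

### 2.3 Honest Estimation

The *approximation error* of a tree is
$$\mathcal B=\sum_{\text{leaves }A}|A|\operatorname{Var}\{\theta(X)\mid X\in A\},$$
where $|A|$ denotes volume. No function that is constant on the leaves has smaller integrated squared error.

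The honest estimator $\hat\theta$ is the leafwise lower median of $Z$ in an independent sample of size $n$. It is truncated to $[-2,2]$ and set to zero on empty leaves. Its risk is $\mathcal R=\mathbb E\int(\hat\theta-\theta)^2$.

## 3 Theoretical Properties

Write $L=\log(np)$. Constants may depend on $f,d,b_0,b_1$ and $\omega$, but not on $n$, $p$ or $\ell$. All statements hold for sufficiently large $n$.

**Theorem 3.1 (Unbalanced Mean Splitting).** *Let Assumptions 1–2 hold with $2/3\le\alpha<2$, and let $p\ge n/\ell$. Put*
$$\kappa=\frac{\ell^{2/\alpha-1}}{n},\qquad r_n=\min\Big\{1,\ \kappa^{\alpha/2}+\kappa^{2/(d+2)}+(\ell/n)^{2/d}\Big\}.$$
*The unbalanced mean tree satisfies $\mathbb E\mathcal B\le L^{C}r_n$. If $\ell\ge L^4$, it also satisfies $\mathbb E\mathcal B\ge L^{-C}r_n$.*

The numerator of $\kappa$ has the order of $\mathbb E[\xi^2;\,|\xi|\le\ell^{1/\alpha}]$. This is the second moment of the noise after its most extreme fraction $1/\ell$ is discarded. The term $\kappa^{2/(d+2)}$ is the usual nonparametric rate at that noise level. The term $\kappa^{\alpha/2}$ is the volume spent on outliers before the tree first responds to the signal. The last term is the resolution that the leaf size allows.

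For example, take Cauchy errors, $d\ge2$, $p\ge n$ and $\ell=1$. The fully grown CART partition then has $\mathbb E\mathcal B\le L^Cn^{-2/(d+2)}$, although the means that it compares have no population counterparts.

**Theorem 3.2 (Balanced Mean Splitting).** *Let Assumptions 1–2 hold and $\omega>0$. There are positive constants $K_0$ and $c_*$, depending only on $f,d,\omega$, with the following property. If $p\ge n^{K_0}$ and $\ell\ge L^4$, then with probability at least $1-n^{-3}$, every split of the balanced mean tree on a relevant coordinate $j$ satisfies*
$$b_1|I_j|\ge c_*(N/L)^{1/\alpha-1},\tag{1}$$
*where $I_j$ is the $j$th side of the node. On this event:*

*(i) if $1\le\alpha<2$, then $\mathcal B\ge c\,(L/n)^{2(\alpha-1)/\{\alpha+d(\alpha-1)\}}$;*

*(ii) if $\alpha<1$, or if $\alpha=1$ and $b_1<c_*$, the tree never splits on a relevant coordinate.*

In case (ii), neither aggregation nor robust prediction helps. Take a forest of at most $n^2$ such trees, each grown on $n$ subjects, whose prediction depends on $x$ only through the leaves containing $x$. With probability at least $1-1/n$, its integrated squared error is at least $\operatorname{Var}\theta(X)$.

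The next result is a benchmark and follows from standard arguments.

**Theorem 3.3 (Quantile Splitting).** *Under Assumptions 1–2, the quantile tree satisfies $\mathbb E\mathcal B\le L^C\{n^{-2/(d+2)}+(\ell/n)^{2/d}\}$.*

**Theorem 3.4 (Optimal Tuning).** *Let Assumptions 1–2 hold, and let $n\le p\le n^K$ for a fixed $K$. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over $L^4\le\ell\le n/2$.*

*(i) For the quantile tree, $\mathcal R^*=n^{-2/(d+2)+o(1)}$.*

*(ii) For the unbalanced mean tree with $\alpha\ge2/3$,*
$$\mathcal R^*=n^{-e+o(1)},\qquad e=\min\Big\{\frac{\alpha}{4-\alpha},\ \frac{2\alpha}{4+\alpha d}\Big\}.$$

*(iii) For the balanced mean tree with $p\ge n^{K_0}$,*
$$\mathcal R^*\ge c\,n^{-e'},\qquad e'=\frac{2(\alpha-1)_+}{\alpha+d(\alpha-1)_+}.$$

Direct calculation gives $e'<e<2/(d+2)$ for all $2/3\le\alpha<2$. With Cauchy errors and one relevant modifier, quantile splitting has exponent $2/3$, unbalanced mean splitting has exponent $1/3$, and balanced mean splitting does not converge.

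## 4 Discussion

The results support the use of quantile scores by Qiu et al. (2025) and quantify the gain when there are many candidate modifiers. They also locate the failure of the mean-based rule. Under Cauchy errors, the criterion itself costs a polynomial factor. Consistency is lost when the tree is also forbidden to make the unbalanced splits that remove outliers.

Several limitations remain. First, we assume independent modifiers, a strongly monotone effect and known nuisance parameters. Second, all coordinates compete at every node, so feature subsampling and forced random splits are not covered. Third, the lower bounds concern single trees, apart from the consequence of Theorem 3.2(ii), and averaging may improve the exponents. Finally, Theorem 3.1 leaves open the cases $p<n/\ell$ and $\alpha<2/3$. The latter restriction enters only through (S9), and we do not know whether it is necessary.

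## Supplementary Materials

### S1 Concentration at All Nodes

*Notation.* For a box $A=\prod_jI_j$, let $\nu=n|A|$ and $h=\max_{j\le d}|I_j|$. We write $i\in A$ when $X_i\in A$. A *signal box* is a box whose irrelevant sides all equal $(0,1]$, and $B(A)$ is the signal box with the same relevant sides as $A$. Let $\bar\theta_A$ be the mean of $\theta$ on $A$, and let $f_A$ be the density of $Z$ given $X\in A$. Both depend only on $B(A)$, and $f_A\asymp f$.

Assumption 1 gives
$$\mathcal B\asymp\sum_{\text{leaves}}|A|\,h(A)^2\ \ge\ (\ell/n)^{2/d}.\tag{S1}$$
The inequality follows from Jensen's inequality, because $h^d\ge|A|$ and there are at most $n/\ell$ leaves.

For a piece $A'$ of a split on coordinate $j$, put
$$\gamma=|A'|/|A|,\qquad\delta=\min(\gamma,1-\gamma),\qquad\rho=f_{A'}/f_A-1 .$$
If $j>d$, then $\rho=0$ and $\bar\theta_{A'}=\bar\theta_{A''}$. If $j\le d$, then $b_0|I_j|/2\le|\bar\theta_{A'}-\bar\theta_{A''}|\le b_1|I_j|/2$, and
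$$|\rho(z)|\le\frac{Cb_1|I_j|}{1+|z|},\qquad\int\rho f_A=0,\qquad\int z\rho(z)f_A(z)\,dz=\bar\theta_{A'}-\bar\theta_A.\tag{S2}$$
The first relation follows from the bound on $f'/f$, with $C$ depending only on $f$. The last follows from $\int z\{f(z-a)-f(z)\}\,dz=a$. This integral converges absolutely for every $\alpha>0$, and its derivative in $a$ equals one by integration by parts.

*Standing events.* We work on the intersection of finitely many events, each of probability $1-O(n^{-4})$. The first three are as follows.

Let $\Gamma_j$ be a dyadic grid with mesh of order $n^{-10}$ for $j\le d$, and of order $n^{-10}/p$ for $j>d$. On the first event, $\Gamma_j$ separates the observations in column $j$, for every $j$. All chosen thresholds then lie on these grids.

On the second event, $\max_i|Z_i|\le n^{5/\alpha}$. Let $\mathcal V$ be the set of powers of two in $[1,n^{5/\alpha}]$.

On the third event, for every $j$ and every rectangle $E$ in the variables $(x_1,\dots,x_d,x_j,z)$, the number $N(E)$ of observations in $E$ satisfies
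$$|N(E)-nP(E)|\le C\{\sqrt{LnP(E)}+L\}.\tag{S3}$$
This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), with a union bound over $j$.

A *weight rule* is a function of $(Z_1,\dots,Z_n)$ and a set of subjects that assigns a weight $w_i$ to each subject in the set. Put $L_j=\log n$ for $j\le d$ and $L_j=L$ for $j>d$.

**Lemma S1.** *Fix at most $n^{C}$ weight rules and any of the three trees. With probability $1-O(n^{-4})$, for every node $A$, every piece $A'$ of a candidate split $(j,t)$ with $t\in\Gamma_j$, and every rule,*
$$\Big|\sum_{i\in A'}w_i-\gamma\sum_{i\in A}w_i\{1+\rho(Z_i)\}\Big|\le C\Big(L_j\delta\sum_{i\in A}w_i^2\Big)^{1/2}+CL_j\max_{i\in A}|w_i|.$$

*Proof.* Fix $j$, let $J=\{1,\dots,d\}\cup\{j\}$, and fix a grid box $Q=\prod_{k\in J}(a_k,a_k']$. Grow an auxiliary tree by the same algorithm after deleting all candidates $(k,t)$ with $k\in J$ and $a_k<t<a_k'$. This tree is measurable with respect to the $\sigma$-field $\mathcal F$ generated by:

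- the responses $Z_i$;
- the columns outside $J$;
- the indicators $1\{X_{ik}\le t\}$ with $k\in J$ and $t\notin(a_k,a_k')$.

Suppose that a node $A$ of the actual tree has sides $Q$ in the coordinates $J$. No split above $A$ was deleted, since $A$ lies on one side of each. A first maximizer remains a first maximizer when other candidates are deleted. By induction from the root, $A$ is also a node of the auxiliary tree.

Given $\mathcal F$, the vectors $X_{iJ}$ that lie in $Q$ are independent, with densities on $Q$ proportional to $f(Z_i-\theta(x))$. Hence, in an auxiliary node with sides $Q$, the subjects fall in $A'$ independently with probabilities $\gamma\{1+\rho(Z_i)\}$. The corresponding indicators have variance at most $C\delta$, and the weights are $\mathcal F$-measurable.

Apply Bernstein's inequality conditionally to each of the fewer than $2n$ auxiliary nodes. Then take a union bound over $j$, $Q$, $t$ and the rule. There are at most $n^C$ choices with $j\le d$, and at most $(np)^C$ in total. ∎

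Let $\Phi$ consist of the constant $1$, the functions $1\{|z|>v\}$ for $v\in\mathcal V$, and the functions $\rho(z)$ and $z\rho(z)$ arising from grid splits of signal grid boxes. We apply Lemma S1 to the following rules:

- $\phi(Z_i)f_B(Z_i)/f_{B'}(Z_i)$, for $\phi\in\Phi$ and signal grid boxes $B,B'$;
- $Z_i-\bar Z_A$ and $(Z_i-\bar Z_A)1\{|Z_i|\le v\}$, for $v\in\mathcal V$;
- three further rules specified in Section S3.

**Lemma S2.** *Let $A_0\supset\dots\supset A_m=A$ be the path to a node, with associated quantities $N_k,\nu_k,\delta_k$. For all nodes and all $\phi\in\Phi$,*
$$\Big|\frac1\nu\sum_{i\in A}\phi(Z_i)-\int\phi f_A\Big|\le C\eta\|\phi\|_\infty,\qquad\eta=\sqrt{\frac Ln}+\sum_{k<m}\frac{\sqrt{L\delta_kN_k}+L}{\nu_{k+1}}.$$
*If $\ell\ge L^4$, every node satisfies $\nu/2\le N\le2\nu$.*

*Proof.* Define
$$U_k=\frac1{\nu_k}\sum_{i\in A_k}\phi(Z_i)\frac{f_A(Z_i)}{f_{A_k}(Z_i)},$$
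so that $U_m=\nu^{-1}\sum_{i\in A}\phi(Z_i)$. For a fixed signal box $B(A)$, $U_0$ is an average of bounded i.i.d. variables with mean $\int\phi f_A$. We include Bernstein's inequality for these $n^C$ averages among the standing events. Lemma S1 with $w_i=\phi(Z_i)f_A(Z_i)/f_{A_{k+1}}(Z_i)$ gives
$$|U_{k+1}-U_k|\le\frac C{\nu_{k+1}}\Big\{\Big(L\delta_k\sum_{i\in A_k}\phi(Z_i)^2\Big)^{1/2}+L\|\phi\|_\infty\Big\}.\tag{S4}$$
Summing over $k$ proves the first claim.

For the second claim, assume inductively that $N_k\le2\nu_k$ for $k<m$. Lemma S1 with unit weights gives $\ell\le C(\delta_kN_k+L)$, so $\delta_k\nu_k\ge c\ell$. The $k$th summand in $\eta$ is thus at most $C\sqrt{L/\ell}\,\delta_k\nu_k/\nu_{k+1}$. Since $\delta_k\nu_k/\nu_{k+1}\le2\log(\nu_k/\nu_{k+1})$ and $\nu_m\ge1$, we obtain $\eta\le CL^{3/2}\ell^{-1/2}=o(1)$. Taking $\phi=1$ completes the induction. ∎

### S2 Proof of Theorem 3.1

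Put $\lambda=\ell L^2$, $H=L^{30}$ and $v_0=(\lambda H)^{1/\alpha}$. For a node $A$, define
$$u=h\sqrt{\nu\lambda},\qquad V=\max\Big\{u,\ \max_{i\in A}|Z_i|\Big\}.$$
Here $u$ is the size at which one outlier competes with the signal. The quantity $V$ does not increase along a path.

A split is a *trim* if $\delta\nu<\lambda L^3$, and its piece of smaller volume is then a *slab*. Any other split is a *cut*. We define *trunk* nodes recursively. The root is a trunk node. A trunk node is *active* if $\nu\ge\lambda H$ and $V\ge v_0$. The children of an active node, other than a slab, are trunk nodes. A *run* is a maximal chain of trunk nodes linked by trims.

We need one further event. For each signal grid box $B$ with $n|B|\ge10\lambda$, fix a point $t_B$ of the irrelevant grid between $4\lambda/(n|B|)$ and $5\lambda/(n|B|)$. For $v\in\mathcal V$, let $G=\{i\in B:|Z_i|>v\}$.

> **Isolation.** Whenever $t_B|G|\le1$ and $i^*\in G$, some $j>d$ has $X_{i^*j}\le t_B/2$ and $X_{ij}>t_B$ for all other $i\in G$.

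Given the responses and the relevant columns, each irrelevant column has this property independently, with probability at least $(t_B/2)(1-t_B)^{|G|}\ge\lambda/(2n)$. Since $p-d\ge n/(2\ell)$, all columns fail with probability at most $e^{-L^2/4}$. A union bound over $(B,v,i^*)$ applies.

**Lemma S3.** *There is a constant $c_0>0$ such that the following hold.*

*(a) At a trunk node, the sum of $\delta$ over the preceding trims is at most $CL^{-20}$. Moreover $|A|\ge|B(A)|/2$, and every relevant side has length at least $c_0^2h/2$. In particular, $\nu\asymp nh^d$.*

*(b) Every active node is split. The split is either a trim whose slab contains a subject with $|Z_i|>V/(2L^3)$, or a cut on a relevant coordinate $j$ with $\delta\ge c_0$, $|I_j|\ge c_0h$ and $u\ge c_0V$.*

*Proof.* Let $A$ be a trunk node, and assume both claims at its proper ancestors. The constant $c_0$ is fixed in Step 5 and depends only on $b_0$ and $b_1$. Error constants that depend on $c_0$ always multiply negative powers of $L$, so the argument is not circular.

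**Step 1. Proof of (a).** By (S3), any node with $|A|\ge|B(A)|/2$ has $N\le C(\nu+L)$ and
$$\#\{i\in B(A):|Z_i|>v\}\le C(\nu v^{-\alpha}+L),\qquad v\ge1.\tag{S5}$$
Each cut reduces the volume by a constant factor, so the path to $A$ meets at most $CL$ runs.

Put $V_*=\max\{V(A),v_0\}$, and consider a run whose first node has $\nu=\nu_s$. Its slabs above $A$ are disjoint, and each contains a subject with $|Z_i|>V_*/(2L^3)$. By (S5), their number is at most
$$C(L^6\nu_sV_*^{-\alpha}+L).\tag{S6}$$
Each of these trims has $\delta\le2\lambda L^3/\nu_s$, and $\nu_s\ge\lambda H$ if there is any. Summing over runs bounds the total of $\delta$ by $CL^{10}/H=CL^{-20}$.

Only trims shorten irrelevant sides, so $|A|\ge|B(A)|/2$. Just after its last cut, a relevant side has length at least $c_0^2h(A)$, and later trims remove less than half of it. A side that was never cut has length at least $1/2$. This proves (a).

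**Step 2. Composition of an active node.** Suppose from now on that $A$ is active. A trim in a run contributes at most $CL^2\sqrt\lambda/\nu_s$ to $\eta$. A cut at $A_k$ contributes at most $C\sqrt{L/\nu_k}$, and these terms grow geometrically along the path. Hence (S6) and $\nu\ge\lambda H$ give
$$\eta\le C\big(L^9\sqrt\lambda\,V^{-\alpha}+\sqrt{L/\nu}\big)=o(1).\tag{S7}$$
By Lemmas S1 and S2, $N=(1+o(1))\nu$. Likewise, both pieces of a grid split with $\delta\nu\ge\lambda$ satisfy $N'=(1+o(1))\gamma\nu$.

Summing (S5) over dyadic levels gives
$$\sum_{i\in A}Z_i^2\le C(\nu V^{2-\alpha}+LV^2)\le\frac{C\nu V^2L}{\lambda H},\qquad|\bar Z_A|\le CV\sqrt{\frac L{\lambda H}}.\tag{S8}$$
Since $\alpha\ge2/3$, the same summation gives $|\bar Z_A|\le C(V^{1/3}+LV/\nu)$, and we have $V^{1/3-\alpha}\le V^{-\alpha/2}$. Use this bound on $\bar Z_A$ with the first term of (S7), and (S8) with the second. Because $u\le\min(V,\sqrt{\nu\lambda})$,
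$$u\eta|\bar Z_A|\le CV\big(L^9H^{-1/2}+L^{10}H^{-1}+LH^{-1/2}\big)\le CVL^{-6}.\tag{S9}$$

**Step 3. The criterion for a cut.** Let $A'$ be the smaller piece of a candidate grid cut. By (S2) and Lemma S2,
$$\gamma\sum_{i\in A}(Z_i-\bar Z_A)\{1+\rho(Z_i)\}=\gamma\nu\big[\bar\theta_{A'}-\bar\theta_A+O\{h\eta(1+|\bar Z_A|)\}\big].$$
By Lemma S1 and (S8), $\sum_{i\in A'}(Z_i-\bar Z_A)$ differs from this by at most $CVL\{\sqrt{\gamma\nu/(\lambda H)}+1\}$. Divide by $(N'N''/N)^{1/2}$, and use $\gamma\nu\ge\lambda L^3$, (S7) and (S9). Uniformly over candidate grid cuts,
$$\Delta=(1+o(1))\sqrt{\nu\gamma(1-\gamma)}\,|\bar\theta_{A'}-\bar\theta_{A''}|+o(V/\sqrt\lambda).\tag{S10}$$

**Step 4. Moderate responses in a slab.** Choose $v\in\mathcal V$ with $V/(2L^3)<v\le V/L^3$, and put $w_i=(Z_i-\bar Z_A)1\{|Z_i|\le v\}$. We claim that the slab of every candidate grid trim satisfies
$$\Big|\sum_{i\in A'}w_i\Big|\le CV/L^2.\tag{S11}$$
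By (S8), $|\bar Z_A|\le v$. The deviation term in Lemma S1 is therefore at most $CVL^{5/2}H^{-1/2}+CLv\le CV/L^2$.

It remains to bound the centering term. The values $Z_i-\bar Z_A$ sum to zero, so (S5) gives
$$\gamma\Big|\sum_{i\in A}w_i\Big|\le C\gamma V(\nu v^{-\alpha}+L)\le CVL^9/H.$$
Next, write
$$\sum_{i\in A}w_i\rho(Z_i)=\sum_{|Z_i|\le v}Z_i\rho(Z_i)+\bar Z_A\sum_{|Z_i|>v}\rho(Z_i)-\bar Z_A\sum_{i\in A}\rho(Z_i).$$
The first two terms are $O(\nu h)$ by (S2). The third is $O(\nu h\eta|\bar Z_A|)$ by Lemma S2. After multiplication by $\gamma$, their sum is at most
$$CL^3\sqrt{\lambda/\nu}\;u(1+\eta|\bar Z_A|)\le CVL^{-12}.$$
This proves (S11).

**Step 5. Proof of (b).** We first find an admissible split with
$$\Delta\ge cV/\sqrt\lambda.\tag{S12}$$
If $V=u$, split the longest relevant side at the grid point nearest its midpoint, and apply (S10).

Otherwise $V=|Z_{i^*}|$ for some $i^*\in A$. Take $B=B(A)$ and $v$ as in Step 4. By (S5), $t_B|G|\le1$, so isolation provides a coordinate $j$. The side $I_j$ contains $X_{i^*j}\le t_B/2$ and has length at least $1/2$. The piece $A'=A\cap\{x_j\le t_B\}$ therefore has $\lambda\le\gamma\nu\le10\lambda$, and the split is admissible. The only subject in $A'$ with $|Z_i|>v$ is $i^*$. By (S8) and (S11), the centered sum over $A'$ has absolute value $(1+o(1))V$, which gives (S12).

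The chosen split thus satisfies (S12). If it is a cut, (S10) forces $j\le d$ and
$$\sqrt\delta\,(|I_j|/h)\,(u/V)\ge c .$$
Each factor is at most one, so each is bounded below. This defines $c_0$.

If it is a trim, Lemma S1 gives $\ell\le N'\le C\lambda L^3\le N/2$. The centered sum over the slab then has absolute value at least $cV\sqrt{\ell/\lambda}=cV/L$. By (S11), the slab contains a subject with $|Z_i|>v$. ∎

Define
$$\chi(z)=\min\big\{1,\ (z^2/(n\lambda))^{2/(d+2)}\big\}.$$
By Lemma S3(a), $h^2\asymp\chi(u)$ at trunk nodes. The slabs of active nodes and the inactive trunk nodes partition the cube. We call them *cells*. Every leaf lies in a cell.

**Upper bound.** An inactive trunk node has $\nu<\lambda H$ or $u<v_0$. Therefore
$$h^2\le C\min\{1,(\lambda H/n)^{2/d}+\chi(v_0)\}\le L^Cr_n .$$

A slab has volume at most $\lambda L^3/n$. By Lemma S3(b), it contains a subject with $|Z_i|>V/(2L^3)\ge\lambda^{1/\alpha}$, where $V$ refers to its parent. For this subject, $h^2\le C\chi(V)\le CL^4\chi(Z_i)$. Different slabs contain different subjects. The expected contribution of the slabs to $\mathcal B$ is thus at most
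$$CL^7\lambda\,\mathbb E\big[\chi(Z);\,|Z|>\lambda^{1/\alpha}\big].$$

We may assume that $\lambda\le n$ and $\lambda^{1/\alpha}\le\sqrt{n\lambda}$, since otherwise $r_n\ge L^{-C}$. The dyadic range $|Z|\asymp v$ contributes at most $C\chi(v)v^{-\alpha}$ to the expectation. This is a power of $v$ between $\lambda^{1/\alpha}$ and $\sqrt{n\lambda}$, and it decreases geometrically afterwards. Bounding by the two endpoints,
$$\lambda\,\mathbb E\big[\chi(Z);\,|Z|>\lambda^{1/\alpha}\big]\le CL\big\{\chi(\lambda^{1/\alpha})+\lambda(n\lambda)^{-\alpha/2}\big\}\le L^C\big(\kappa^{2/(d+2)}+\kappa^{\alpha/2}\big).$$
Since $\mathcal B\le1$, the complement of the standing events contributes at most $n^{-3}\le r_n$. The upper bound follows.

**Lower bound.** Let $\ell\ge L^4$. The term $(\ell/n)^{2/d}$ is given by (S1). That bound also settles the case $\lambda H>n$, so assume $\lambda H\le n$.

Call subject $i$ an *outlier* if $|Z_i|\ge v_0$. Its cell is a slab or a trunk node with $\nu<\lambda H$. In either case the cell has $\nu\le\lambda H$, and by (S5) and Lemma S1 it contains at most $CL$ outliers.

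Let $A$ be the last trunk node containing an outlier $i$. If no cut precedes $A$, then $h(A)\ge1/2$. Otherwise, the last cut was made at a node with $u\ge c_0|Z_i|$, and $h$ has since decreased by at most a constant factor. In both cases, $h(A)^2\ge c\chi(Z_i)$.

By Lemma S3(a), the cell of $i$ also has $h^2\ge c\chi(Z_i)$, unless $d=1$ and the cell is a slab in coordinate 1. Call the outliers in such slabs *exceptional*. By Lemma S2, every leaf has $\nu\ge\ell/2$. A leaf in the cell of an outlier therefore keeps a fraction at least $L^{-32}/2$ of each side of the cell. Hence
$$\mathcal B\ge L^{-C}\,\frac\ell n\sum_{\text{non-exceptional outliers}}\chi(Z_i).\tag{S13}$$

*The term $\kappa^{\alpha/2}$.* Put $v_1=\max(v_0,2\sqrt{n\lambda}/c_0)$. Suppose that $|Z_i|\ge v_1$ and $X_{i1}\in[1/3,2/3]$. Since $u\le\sqrt{n\lambda}$, no cut precedes the cell of $i$. All coordinate-1 slabs on its path then lie within $CL^{-20}$ of $0$ or $1$, so $i$ is not exceptional. Also $\chi(Z_i)=1$. Taking expectations in (S13) and using $v_1^{-\alpha}\ge cn^{-2}$ gives
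$$\mathbb E\mathcal B\ge L^{-C}\ell\,(cv_1^{-\alpha}-n^{-3})\ge L^{-C'}\min(1,\kappa^{\alpha/2}).$$

*The term $\kappa^{2/(d+2)}$.* Put $h_0^2=\chi(v_0)$, which is at least $\min(1,\kappa^{2/(d+2)})$. It suffices to prove $\mathcal B\ge L^{-C}h_0^2$. If $nh_0^d\le L^3\lambda H$, this follows from (S1). Otherwise, (S3) shows that there are at least $cn/(\lambda H)$ outliers. Then (S13) gives the claim for $d\ge2$.

For $d=1$, we must count the exceptional outliers. Their slabs come from runs that start with $h\ge ch_0$. Runs preceded by the same number of cuts occupy disjoint intervals of $x_1$, so there are at most $CL/h_0$ such runs. The coordinate-1 slabs of one run cover at most two intervals, of relative length at most $CL^{-20}$.

The exceptional outliers thus have $X_{i1}$ in a union of at most $CL/h_0$ intervals, of total length at most $CL^{-19}$. By (S3), their number is at most
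$$C\{L^{-19}n/(\lambda H)+L^2/h_0\}=o\{n/(\lambda H)\}.$$
Now (S13) applies as before. ∎

### S3 Proof of Theorem 3.2

Until (1) is proved, constants depend only on $f,d,\omega$.

**Step 1. Tail counts.** By Lemma S2, $N\asymp\nu$ at all nodes. Balance then gives $\delta_k\ge\omega/4$ and geometric decay of $\nu_k$ along each path. In particular, $\eta\le C\sqrt{L/\nu}$.

Take $\phi=1\{|z|>v\}$. Then $\sum_{i\in A_k}\phi(Z_i)^2\le C\nu_kU_k$, so (S4) implies
$$\big|\sqrt{U_{k+1}}-\sqrt{U_k}\big|\le C\sqrt{L/\nu_k}.$$
Bernstein's inequality gives $|\sqrt{U_0}-(\int\phi f_A)^{1/2}|\le C\sqrt{L/n}$. Summing the geometric series, we obtain for every node and every $v\in\mathcal V$
$$cNv^{-\alpha}-CL\le\#\{i\in A:|Z_i|>v\}\le C(Nv^{-\alpha}+L).\tag{S14}$$

Put $q=\lfloor L/\{8\log(2/\omega)\}\rfloor$. Let $G$ contain the $q$ subjects of $A$ with largest $|Z_i|$, and let $z=\min_{i\in G}|Z_i|$. Let $\mu$ be the mean response of the other subjects. By (S14),
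$$z\ge c(N/L)^{1/\alpha},\qquad s^2:=\sum_{i\in A\setminus G}(Z_i-\mu)^2\le C(Nz^{2-\alpha}+Lz^2)\le CLz^2.$$
Fix $\alpha'$ with $\alpha/2<\alpha'<\min(\alpha,1)$. Summing (S14) again and using $N\ge L^4$ gives
$$|\mu|\le C(z^{1-\alpha'}+Lz/N)=o\big(z\sqrt{L/N}\big).$$
In particular, $|Z_i-\mu|\ge z/2$ on $G$.

For a set $D$ of $N'$ subjects in $A$, the centered sum is
$$\Sigma(D):=\sum_{i\in D}(Z_i-\bar Z_A)=\sum_{i\in G}(Z_i-\mu)\Big(1\{i\in D\}-\frac{N'}N\Big)+\sum_{i\in D\setminus G}(Z_i-\mu).$$
For fixed $N'$, the first term on the right attains its maximum $\Sigma_*$ when $D\cap G$ equals $G_+=\{i\in G:Z_i>\mu\}$. Each misplaced member of $G$ lowers it by at least $z/2$.

**Step 2. Some irrelevant split nearly attains $\Sigma_*$.** Condition on the responses. Fix any set of $N\ge L^4$ subjects and any admissible size $N'$. In an irrelevant column, the $N'$ lowest of these subjects form a uniformly random subset $D$.

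The event $D\cap G=G_+$ has probability at least $(\omega/2)^q\ge p^{-1/4}$. Given this event, the second term of $\Sigma(D)$ has mean zero and variance at most $s^2$. It is therefore at least $-2s$ with probability at least $3/4$.

The irrelevant columns are independent, so all of them fail with probability at most $\exp(-cp^{3/4})$. For $K_0\ge2$, we may take a union bound over all $2^n$ sets of subjects and all $N'$. Thus every node has, for every admissible $N'$, an irrelevant split with
$$\Sigma(D)\ge\Sigma_*-Cz\sqrt L.\tag{S15}$$

**Step 3. A relevant split falls short.** Suppose that the chosen split is on $j\le d$, and let $D$ be its child with $\Sigma(D)\ge0$. We apply Lemma S1, with $L_j=\log n\le L/K_0$, to the three weight rules
$$1\{i\in G_+\},\qquad 1\{i\in G\setminus G_+\},\qquad (Z_i-\mu)1\{i\notin G\}.$$

Both children have $\gamma\ge\omega/4$ and $1+\rho\ge c$. The first two rules therefore show that at least $cq-CL/\sqrt{K_0}$ members of $G$ are misplaced. The third gives
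$$\sum_{i\in D\setminus G}(Z_i-\mu)\le\Big|\sum_{i\in A\setminus G}(Z_i-\mu)\rho(Z_i)\Big|+CLz/\sqrt{K_0}.$$
By (S2), $\sum_{i\in A}|Z_i\rho(Z_i)|\le CNb_1|I_j|$. By Lemma S2 and $\|\rho\|_\infty\le C$,
$$\Big|\mu\sum_{i\in A\setminus G}\rho(Z_i)\Big|\le C|\mu|(\sqrt{LN}+q)=o(Lz).$$
For a sufficiently large constant $K_0$, it follows that
$$\Sigma(D)\le\Sigma_*-cLz+CNb_1|I_j|.$$

The split in (S15) with the same $N'$ has the same denominator in $\Delta$. The relevant split can therefore be chosen only if $Nb_1|I_j|\ge cLz$. Together with $z\ge c(N/L)^{1/\alpha}$, this proves (1).

**Step 4. Consequences.** Claim (ii) follows from (1), since $|I_j|\le1$ and $N/L\ge L^3$.

For (i), consider the last relevant split above a leaf. At that node $N\le2nh^d$, so (1) gives
$$h^{1+d(1-1/\alpha)}\ge c(L/n)^{1-1/\alpha}.$$
The leaf keeps at least a fraction $\omega/4$ of this value of $h$. A leaf with no relevant split above it has $h=1$. The claim now follows from (S1). ∎

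### S4 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Consider a node that is a signal box with $\nu h^2\ge L^3$ and $\nu\ge L\ell$. By (S3), its sample median $\vartheta$ lies in $[-2,2]$. Let $F_{A'}$ be the distribution function of $f_{A'}$.

A split with $\delta\nu<L^2$ has a piece with at most $CL^2$ subjects, so $\Delta\le CL=o(h\sqrt\nu)$. For every other split, (S3) gives
$$\Delta=(1+o(1))\sqrt{\nu\gamma(1-\gamma)}\,|F_{A'}(\vartheta)-F_{A''}(\vartheta)|+O(\sqrt L).$$
The difference on the right is zero for $j>d$. It has order $|I_j|$ for $j\le d$, because $f$ is bounded above and below on $[-3,3]$.

The midpoint split of the longest relevant side is admissible and has $\Delta\ge ch\sqrt\nu$. The chosen split therefore has $j\le d$, $\delta\ge c$ and $|I_j|\ge ch$. By induction, the nodes on each path remain signal boxes with $\nu\asymp nh^d$ until $\nu h^2<L^3$ or $\nu<L\ell$. At that point,
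$$h^2\le C\{(L^3/n)^{2/(d+2)}+(L\ell/n)^{2/d}\}.$$
The theorem follows from (S1), since the standing events fail with probability at most $n^{-3}$. ∎

*Proof of Theorem 3.4.* We first show that, for all three trees and $\ell\ge L^4$,
$$\mathcal R\asymp\mathbb E\mathcal B+1/\ell.\tag{S16}$$
Given the tree, the integrated squared error is $\mathcal B+\sum_A|A|(\hat\theta_A-\bar\theta_A)^2$. Every leaf holds between $\ell$ and $2\ell-1$ splitting subjects, so the number of leaves has order $n/\ell$. The number $k$ of estimation subjects in a leaf is binomial with mean $\nu$.

The median of $f_A$ lies between the infimum and the supremum of $\theta$ on $A$, and $f_A$ is bounded below on compact sets. Hoeffding's inequality thus gives $\mathbb E(\hat\theta_A-\bar\theta_A)^2\le C(h^2+1/\nu)$.

Conversely, $f_A$ is bounded, so the sample median of $k\ge1$ observations has density at most $C\sqrt k$. This gives $\mathbb E(\hat\theta_A-\bar\theta_A)^2\ge c/\nu$ whenever $\nu\ge1$, which holds for all leaves by Lemma S2. Summing over the leaves proves (S16).

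Part (i) follows from (S1), Theorem 3.3 and (S16), with $\ell\asymp n^{2/(d+2)}$.

For part (ii), the three terms in $r_n$ increase with $\ell$. They equal $1/\ell$ at
$$\ell=n^{\alpha/(4-\alpha)},\qquad \ell=n^{2\alpha/(4+\alpha d)},\qquad \ell=n^{2/(d+2)},$$
respectively. The smallest of these is $n^e$. Hence $\inf_\ell(r_n+1/\ell)\asymp n^{-e}$, and Theorem 3.1 applies.

Part (iii) follows from Theorem 3.2 and $\mathcal R\ge\mathbb E\mathcal B$. ∎
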